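# A Square-Root Law for Mean Square Consensus in a Network of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much consensus in a Network of Networks can be accelerated by tuning the gains of the links between sub-networks. Each sub-network has one connecting node and a fixed positive semidefinite update matrix. The connecting links carry constant nonnegative gains, and in each step they are active together with probability $p$. For every such network and every $p$, we determine the optimal mean square gap within a factor of 40 and give gains that achieve this accuracy. For sub-networks of $n$ nodes, no gains give a gap above $8\min\{p,\sqrt p/n\}$. This order is attained when the sub-networks have spectral gaps bounded below and the connecting graph is complete, whereas convex updates give only $O(p/n)$. For identical sub-networks with spectral gap bounded below, we find the exact leading constant as $p\to0$ and $pn^2\to\infty$. Finally, for $D$ sub-networks of $n$ nodes with tuned gains, choosing connecting nodes by information centrality loses a factor $O(\min\{K,D\sqrt K\})$, where $K=\min\{n,p^{-1/2}\}$. Weighted examples attain this order for all $p$, $D$, and odd $n\ge5$.

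## I. Introduction

Many distributed systems consist of groups of agents that communicate constantly within a group and only occasionally between groups. The occasional links limit how quickly the system reaches agreement. When their frequency cannot be raised, one can still raise the gain applied each time they are used.

Yi, Das, Patterson, Bamieh, and Zhang [1] study such systems in a *Network of Networks* (NoN) model, in which the links between subgraphs are active with a small probability $p$. For two subgraphs of $n$ nodes joined by a link of gain $\beta$, their expansion of the mean square convergence rate $\rho$ is
$$1-\rho=p\left(\frac{4\beta}{n}-\frac{4\beta^2}{n^2}\right)+O(p^2).\tag{1}$$
They assume $\beta\le1/2$, so the gap $1-\rho$ is $O(p/n)$. Taken at face value, (1) suggests that $\beta=n/2$ would raise the gap to $p$. They also show that connecting nodes of maximum information centrality optimize the expected dynamics to second order, and they propose the same choice as a heuristic for the mean square rate.

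We determine how far these results extend when the gains may be any nonnegative constants, assuming that the subgraph updates are positive semidefinite. The answer depends on one number $h_k$ for each subgraph: the root mean square probability that a random walk started at the connecting node is at that node when the links next become active. A total gain above $2/h_k$ at this node causes divergence in mean square. If all total gains are at most $1/(8h_k)$, the mean square gap is within a constant factor of the gap of the expected system. These two facts determine the optimal gap of every NoN within a factor of 40.

For subgraphs of size $n$, it follows that the gap never exceeds $8\sqrt p/n$. A gap of order $p$ is therefore possible only when $p=O(n^{-2})$. We show that the order $\sqrt p/n$ is attainable for larger $p$, and we find the exact constant for identical, rapidly mixing subgraphs. We then give matching bounds on the worst-case loss of the information centrality heuristic when the gains are tuned. This loss is unbounded even for two subgraphs.

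*Related work:* The mean square rate of consensus with random links is characterized as a spectral radius in [2], [3], and it is expanded perturbatively in [1], [2], [4]. Bamieh and Filo [5] give an exact mean square stability test for general linear systems with multiplicative noise. These criteria involve the entire closed loop. Ours is accurate only up to a constant factor, but it is evaluated on each subgraph separately, which lets us optimize over all gains.

Kar and Moura [6] and Jakovetić, Xavier, and Moura [7] tune weights using bounds on the contraction in a single step. We show that gains certified by the criterion of [7] have gap $O(p/n)$ in our model, so they can be suboptimal by an unbounded factor.

The idea of applying a large, non-convex gain across a sparse cut is due to Narayanan [8], who also proves a lower bound for convex updates. His algorithm uses a counter to keep the large updates far apart, and he measures convergence in probability. Our limits concern constant gains and mean square convergence, as in [1], and do not apply to his algorithm.

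For deterministic diffusion, the weak and strong coupling regimes of NoNs are studied in [9]. Pirani et al. [10] show that the most information-central node need not be the leader that gives the fastest convergence. The loss we identify has a different cause, namely the variance of the activations.

*Outline:* Section II gives the model, and Section III collects two preliminary lemmas. Section IV determines the stable gains and the optimal gap. Section V treats the choice of connecting nodes, and Section VI concludes. The Appendix covers other activation laws and higher moments.

## II. System Model

### A. Consensus Dynamics

There are $D\ge2$ disjoint, connected, undirected, weighted subgraphs. Subgraph $k$ has node set $\mathcal V_k$, size $N_k\ge2$, Laplacian $L_k$, and one connecting node $s_k$. Let $N=\sum_kN_k$, and let $e_k\in\mathbb R^N$ be the basis vector of $s_k$. We write
$$L_{sub}=\operatorname{diag}(L_1,\dots,L_D),\qquad A=I-L_{sub},\qquad P=I-\tfrac1N\mathbf 1\mathbf 1^T.$$

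The connecting nodes are joined by a connected *connecting graph*. Each of its edges $\{k,l\}$ has a *gain* $w_{kl}\ge0$, which corresponds to $\beta$ times the edge weight in [1]. Define
$$B=\sum_{\{k,l\}}w_{kl}(e_k-e_l)(e_k-e_l)^T,\qquad d_k=\sum_lw_{kl}.$$
Let $\widehat B$ be the $D\times D$ Laplacian with these gains. As in [1], we use the generalized Laplacian $\widehat M=R^{-1/2}\widehat BR^{-1/2}$, where $R=\operatorname{diag}(N_1,\dots,N_D)$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order.

The state evolves as
$$x(\ell+1)=\big(A-\delta(\ell)B\big)x(\ell).\tag{2}$$

**Assumption II.1.** The $\delta(\ell)$ are i.i.d. Bernoulli variables with mean $p\in(0,1)$, and $L_{sub}\preceq I$.

This assumption is in force throughout the main text. Its second part says that $A\succeq0$, which holds, for example, when all weighted degrees within the subgraphs are at most $1/2$. We place no upper bound on the gains.

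### B. Mean Square Convergence Rate

Let $W=A-\delta B$ denote one random update. The matrix $\mathbf E[Px(\ell)x(\ell)^TP]$ evolves under the operator
$$\mathcal A(X)=\mathbf E\big[(PWP)X(PWP)\big]$$
on symmetric matrices. Its spectral radius $\rho(\mathcal A)$ is the mean square convergence rate of [1].

**Definition II.2.** The *mean square gap* is $\gamma=1-\rho(\mathcal A)$. The *optimal gap* $\gamma^*$ is the supremum of $\gamma$ over all gains, with the subgraphs, connecting nodes, connecting graph, and $p$ fixed.

Since $\mathcal A$ is self-adjoint for the Frobenius inner product, $\mathbf E\|Px(\ell)\|^2\le\sqrt N(1-\gamma)^\ell\|Px(0)\|^2$. The gap thus also bounds the error at finite times.

The expected system has update $I-L$, where $L=L_{sub}+pB$. We write $\alpha(L)=\lambda_2(L)$ for its gap.

### C. The Return Norm

The matrix $A$ is stochastic, and $a_k(t)=e_k^TA^te_k$ is the $t$-step return probability of $s_k$. Let $\tau$ be the number of idle steps between two activations, so that $\Pr(\tau=t)=p(1-p)^t$ for $t\ge0$.

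**Definition II.3.** The *return norm* of $s_k$ is $h_k=\big(\mathbf E\,a_k(\tau)^2\big)^{1/2}$.

We also set $Q_k=\sum_{t\ge0}(a_k(t)-1/N_k)^2$. The spectral decomposition of $L_k$ shows that $1/N_k\le a_k(t)\le a_k(0)=1$ and that $\sum_t(a_k(t)-1/N_k)=L_k^\dagger(s_k,s_k)$. Together with Minkowski's inequality, this gives
$$\max\Big\{\sqrt p,\frac1{N_k}\Big\}\le h_k\le\min\Big\{1,\frac1{N_k}+\sqrt{pQ_k}\Big\},\qquad Q_k\le L_k^\dagger(s_k,s_k).\tag{3}$$

## III. Background on Variational Formulas

Both lemmas in this section use standard arguments. For symmetric $X$, let
$$\Phi(X)=\|X\|_F^2-\mathbf E\operatorname{tr}(XWXW).$$

**Lemma III.1.** The gap $\gamma$ is the minimum of $\Phi(X)$ over symmetric $X=PXP$ with $\|X\|_F=1$. Moreover, $\gamma\le2\alpha(L)$. If $\gamma\ge0$, then $\Phi(X)\ge0$ for every symmetric $X$.

*Proof:* The operator $\mathcal A$ preserves the positive semidefinite cone, so $\rho(\mathcal A)$ is one of its eigenvalues [5, Theorem 2.3]. As $\mathcal A$ is self-adjoint, the first claim is the Rayleigh principle.

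Let $v\perp\mathbf 1$ be a unit eigenvector of $L$ for $\alpha=\alpha(L)$. Then
$$\Phi(vv^T)=1-\mathbf E(v^TWv)^2\le1-(1-\alpha)^2\le2\alpha.$$

Finally, let $u=\mathbf 1/\sqrt N$. Any symmetric $X$ can be written as $PXP+(uy^T+yu^T)+c\,uu^T$ with $y\perp u$. Since $Wu=u$, we obtain $\Phi(X)=\Phi(PXP)+2y^TLy$, which proves the last claim. ∎

Let $\Gamma_k$ be the inverse of the matrix obtained by deleting row and column $s_k$ from $L_k$, padded with zeros to size $N_k\times N_k$. Define
$$T_k=\|\Gamma_k\|,\qquad\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_D),\qquad T=\|P\Gamma P\|.$$
The time $T$ does not depend on $p$ or on the gains. The bounds (6) below are a form of the inequalities of Aldous and Brown [11].

**Lemma III.2.** For $\epsilon_0,\epsilon_1>0$, with the convention $1/0=\infty$,
$$\max\Big\{\frac T{\epsilon_0},\frac1{\epsilon_1\lambda_2(\widehat M)}\Big\}\le\frac1{\alpha(\epsilon_0L_{sub}+\epsilon_1B)}\le\frac T{\epsilon_0}+\frac1{\epsilon_1\lambda_2(\widehat M)}.\tag{4}$$
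In addition,
$$\max_k\,(1-N_k/N)\,T_k\le T\le\max_kT_k,\tag{5}$$
$$\max\Big\{\frac1{\lambda_2(L_k)},\,N_kL_k^\dagger(s_k,s_k)\Big\}\le T_k\le\frac1{\lambda_2(L_k)}+N_kL_k^\dagger(s_k,s_k).\tag{6}$$

*Proof:* If $\lambda_2(\widehat M)=0$, the network is disconnected and all three expressions in (4) are infinite. Otherwise, let $L'=\epsilon_0L_{sub}+\epsilon_1B$. For $f\perp\mathbf 1$,
$$f^TL'^\dagger f=\max_x\{2f^Tx-x^TL'x\}.$$
Let the columns of $U$ be the indicator vectors of the subgraphs. Write $x=Uy+z$, where $z$ vanishes at all connecting nodes. Since $L_{sub}U=0$ and $Bz=0$, the maximization separates, and
$$f^TL'^\dagger f=\epsilon_0^{-1}f^T\Gamma f+\epsilon_1^{-1}\phi^T\widehat M^\dagger\phi,\qquad\phi=R^{-1/2}U^Tf.$$
As $f$ ranges over the unit ball of $\mathbf 1^\perp$, the vector $\phi$ ranges over the unit ball of $(\ker\widehat M)^\perp$. The two nonnegative terms therefore have maxima $T/\epsilon_0$ and $1/(\epsilon_1\lambda_2(\widehat M))$. This proves (4).

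For (5), note that $T=\|\Gamma^{1/2}P\Gamma^{1/2}\|\le\|\Gamma\|$. A unit top eigenvector $v$ of $\Gamma_k$, extended by zeros, gives $T\ge T_k\,v^TPv\ge T_k(1-N_k/N)$.

For (6), work in subgraph $k$ and let $e$ be the basis vector of $s_k$. We have $\Gamma_k=JL_k^\dagger J^T$ with $J=I-\mathbf 1e^T$. Setting $G=(L_k^\dagger)^{1/2}$ gives
$$T_k=\|GJ^TJG\|=\|L_k^\dagger+N_kGee^TG\|.$$
The two summands are positive semidefinite, and their norms are the two quantities in (6). ∎

## IV. Analysis of the Optimal Mean Square Gap

### A. The Largest Stable Gains

An activation multiplies a disturbance at $s_k$ by roughly $d_k$. A fraction $a_k(\tau)$ of the result is present at $s_k$ at the next activation, when it is multiplied again. This suggests that stability is governed by $d_kh_k$. We prove this using the operator
$$\mathcal S(Y)=\mathbf E[A^\tau YA^\tau],\qquad\mathcal S^{-1}(Y)=\frac{Y-(1-p)AYA}{p}.$$
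It is positive definite on $N\times N$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(X^TY)$.

For symmetric $X$, let
$$F_0=\|X\|_F^2-\operatorname{tr}(XAXA),\qquad F_1=p\operatorname{tr}(XBX).$$
Expanding the expectation in $\Phi$ gives two expressions:
$$\Phi(X)=p\Big[\langle X,\mathcal S^{-1}X\rangle-\operatorname{tr}\big(X(A-B)X(A-B)\big)\Big],\tag{7}$$
$$\Phi(X)=F_0+2p\operatorname{tr}(XAXB)-p\operatorname{tr}(XBXB).\tag{8}$$

Fix an orthonormal eigenbasis $v_i$ of $A$, with eigenvalues $\theta_i\in[0,1]$, and put $X_{ij}=v_i^TXv_j$. Since $1-\theta_i\theta_j\ge1-\theta_j$,
$$F_0=\sum_{i,j}X_{ij}^2(1-\theta_i\theta_j)\ge\operatorname{tr}(XL_{sub}X).\tag{9}$$
The columns of $X=PXP$ are orthogonal to $\mathbf 1$. Hence, for $\epsilon_0,\epsilon_1>0$, Lemma III.1 and (9) show that
$$\Phi\ge\epsilon_0F_0+\epsilon_1F_1\text{ for all symmetric }X\quad\Longrightarrow\quad\gamma\ge\alpha(\epsilon_0L_{sub}+\epsilon_1pB).\tag{10}$$

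We begin with a necessary condition for stability.

**Lemma IV.1.** Let $y$ be a unit vector, and let $a(t)=y^TA^ty$. Suppose that, for some $b\ge0$,
$$y^TA^tBA^{t'}y=b\,a(t)a(t')\qquad\text{for all }t,t'\ge0.$$
Let $h^2=\mathbf E\,a(\tau)^2$ and $\tilde h^2=\mathbf E\,a(\tau+\tau'+1)^2$, where $\tau'$ is an independent copy of $\tau$. If $\gamma\ge0$, then
$$bh^2\le h+\tilde h\le2h.$$

*Proof:* Take $X=\mathcal S(yy^T)$. Then $\langle X,\mathcal S^{-1}X\rangle=y^TXy=h^2$, and
$$\operatorname{tr}\big(X(A-B)X(A-B)\big)=\mathbf E\big(y^TA^\tau(A-B)A^{\tau'}y\big)^2.$$
Lemma III.1 gives $\Phi(X)\ge0$, so by (7),
$$\mathbf E\big(a(\tau+\tau'+1)-b\,a(\tau)a(\tau')\big)^2\le h^2.$$
The $L^2$ norm of $a(\tau)a(\tau')$ is $h^2$. The triangle inequality now gives $bh^2\le h+\tilde h$.

Let $\mu_i=(y^Tv_i)^2$ and
$$\sigma_{ij}=\mathbf E(\theta_i\theta_j)^\tau=\frac{p}{1-(1-p)\theta_i\theta_j}\in(0,1].$$
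Then
$$h^2=\sum_{i,j}\mu_i\mu_j\sigma_{ij},\qquad\tilde h^2=\sum_{i,j}\mu_i\mu_j\theta_i\theta_j\sigma_{ij}^2,\tag{11}$$
so $\tilde h\le h$. ∎

For the converse, we split the last term of (8) into slow and fast subgraph modes. The slow part is controlled by dissipation on the connecting links, and the fast part by dissipation within the subgraphs.

**Lemma IV.2.** Suppose that $\widehat B\preceq\operatorname{diag}(c_1,\dots,c_D)$. For $\nu>0$, let $\Pi$ be the spectral projector of $L_{sub}$ for the interval $[0,\nu)$. Define
$$\eta=\max_kc_kh_k,\qquad m=\max_kc_k\,e_k^T\Pi e_k.$$
Then every symmetric $X$ satisfies
$$\Phi(X)\ge(1-2\eta\sqrt p)F_0+2F_1-\Big(\sqrt{mF_1}+\eta\sqrt{(1+p/\nu)F_0}\Big)^2.\tag{12}$$

*Proof:* Let $C=\sum_kc_ke_ke_k^T$, so that $B\preceq C$. For any $N\times N$ matrix $Y$,
$$\|B^{1/2}YB^{1/2}\|_F^2\le\operatorname{tr}(Y^TCYC)=\sum_{k,l}c_kc_l(e_k^TYe_l)^2.$$
Let $Y^{kl}$ be the $\mathcal V_k\times\mathcal V_l$ block of $Y$, padded with zeros. The operator $\mathcal S$ acts on each block separately. By the Cauchy–Schwarz inequality,
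$$(e_k^TYe_l)^2\le\langle e_ke_l^T,\mathcal S(e_ke_l^T)\rangle\,\langle Y^{kl},\mathcal S^{-1}Y^{kl}\rangle.$$
The first factor equals $\mathbf E[a_k(\tau)a_l(\tau)]\le h_kh_l$. Summing over blocks gives
$$\|B^{1/2}YB^{1/2}\|_F^2\le\eta^2\langle Y,\mathcal S^{-1}Y\rangle.\tag{13}$$

For the fast part, take $Y=X(I-\Pi)$. If $1-\theta_j\ge\nu$, then $1-\theta_i\theta_j\ge\nu$, and so
$$1-(1-p)\theta_i\theta_j\le(1+p/\nu)(1-\theta_i\theta_j).$$
Therefore $p\langle Y,\mathcal S^{-1}Y\rangle\le(1+p/\nu)F_0$, and (13) yields
$$p\|B^{1/2}X(I-\Pi)B^{1/2}\|_F^2\le\eta^2(1+p/\nu)F_0.\tag{14}$$

For the slow part, note that the vectors $\Pi e_k$ have disjoint supports. Hence $\|\Pi B\Pi\|\le\|\Pi C\Pi\|=m$, and
$$p\|B^{1/2}X\Pi B^{1/2}\|_F^2\le p\|B^{1/2}X\|_F^2\,\|\Pi B\Pi\|\le mF_1.\tag{15}$$
By (14), (15), and the triangle inequality, $p\operatorname{tr}(XBXB)$ is at most the squared term in (12).

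Finally, (3) gives $\|B\|\le\max_kc_k\le\eta/\sqrt p$. Using (9),
$$p\operatorname{tr}(XAXB)=F_1-p\operatorname{tr}(XL_{sub}XB)\ge F_1-\eta\sqrt p\,F_0.$$
Substituting these bounds into (8) proves (12). ∎

**Theorem IV.3.** For every NoN satisfying Assumption II.1, the following hold.

1. If $d_k>2/h_k$ for some $k$, then $\gamma<0$.
2. If $d_k\le1/(8h_k)$ for all $k$, then
$$\tfrac14\alpha(L)\le\alpha\big(\tfrac14L_{sub}+pB\big)\le\gamma\le2\alpha(L).$$

*Proof:* The vector $A^te_k$ is supported on $\mathcal V_k$, so $e_k^TA^tBA^{t'}e_k=d_ka_k(t)a_k(t')$. Lemma IV.1 with $y=e_k$ and $b=d_k$ proves part 1.

For part 2, recall that $\widehat B\preceq2\operatorname{diag}(d_1,\dots,d_D)$. We may therefore apply Lemma IV.2 with $c_k=1/(4h_k)$, $\eta=1/4$, and $\nu=p$. Let $\pi_k=e_k^T\Pi e_k$. Since $a_k(t)\ge\pi_k(1-p)^t$,
$$h_k^2\ge\frac{p\,\pi_k^2}{1-(1-p)^3}\ge\frac{\pi_k^2}3.$$
Thus $m\le\sqrt3/4<1/2$. Applying $(x+y)^2\le2x^2+2y^2$ in (12) gives
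$$\Phi(X)\ge\tfrac12F_0+2F_1-F_1-\tfrac14F_0=\tfrac14F_0+F_1.$$
The middle inequality of part 2 follows from (10). The first follows from $\frac14L_{sub}+pB\succeq\frac14L$, and the last from Lemma III.1. ∎

The two thresholds differ by a factor of 16. Neither depends on the connecting graph or on the other subgraphs, so each subgraph can compute a safe total gain from its own topology and $p$.

### B. The Optimal Gap

Define
$$\Lambda=\max\big\{\lambda_2(\widehat M):\ w\ge0,\ d_k\le1/h_k\text{ for all }k\big\}.\tag{16}$$
This is a semidefinite program with a $D\times D$ matrix constraint. It is a fastest mixing problem in the sense of [12], with masses $N_k$ and capacities $1/h_k$.

**Theorem IV.4.** For every NoN satisfying Assumption II.1,
$$\max\Big\{\frac T2,\frac1{4p\Lambda}\Big\}\le\frac1{\gamma^*}\le4T+\frac8{p\Lambda}.\tag{17}$$
If $w$ solves (16), then the gains $w/8$ have gap at least $\gamma^*/40$.

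*Proof:* Consider any gains with $\gamma>0$. By Theorem IV.3, halving them gives a feasible point of (16), so $\lambda_2(\widehat M)\le2\Lambda$. Lemma III.1 and (4) then give
$$\gamma\le2\alpha(L)\le2\min\{1/T,\,2p\Lambda\}.$$

Conversely, the gains $w/8$ satisfy the hypothesis of part 2 of Theorem IV.3 and have $\lambda_2(\widehat M)=\Lambda/8>0$. By (4), their gap is positive and satisfies $1/\gamma\le4T+8/(p\Lambda)$. This is at most $8+32=40$ times the left side of (17). ∎

The term $T$ is a delay within the subgraphs that no constant gain can remove. The term $1/(p\Lambda)$ is the reciprocal of the first-order gap $p\lambda_2(\widehat M)$ of [1], optimized under the constraints that stability imposes.

### C. Analytical Examples

*1) Equally sized subgraphs:* We first compare the optimal gap with the gap available to conventional designs.

**Corollary IV.5.** Suppose that $N_k=n$ for all $k$.

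1. For every connecting graph, $\gamma^*\le8\min\{p,\sqrt p/n\}$.
2. If the connecting graph is complete and $\lambda_2(L_k)\ge g>0$ for all $k$, then $\gamma^*\ge\frac g{24}\min\{p,\sqrt p/n\}$.
3. If $A-B$ has nonnegative entries, or if the gains meet the criterion $\lambda_{\max}(\mathbf E[W^2]-\frac1N\mathbf 1\mathbf 1^T)<1$ of [7], then $\gamma\le8p/n$.

*Proof:* Here $\widehat M=\widehat B/n$. Testing $\widehat B$ on the centered indicator of $k$ gives $\lambda_2(\widehat B)\le\frac D{D-1}d_k\le2d_k$. Hence
$$\gamma\le2p\lambda_2(\widehat M)\le4pd_k/n.\tag{18}$$
If $\gamma\ge0$, then $d_k\le2/h_k\le2\min\{n,p^{-1/2}\}$. This proves part 1.

For part 2, note that $g\le1$. By (3), $h_k\le H:=1/n+\sqrt{p/g}$. The uniform gains $1/((D-1)H)$ show that $\Lambda\ge1/(nH)$. By (5) and (6), $T\le2n/g$. Therefore
$$\frac1{\gamma^*}\le\frac{8n}g+\frac8p+\frac{8n}{\sqrt{pg}}\le\frac{24}g\max\Big\{\frac1p,\frac n{\sqrt p}\Big\}.$$

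For part 3, nonnegative entries force $d_k\le1$. Under the criterion of [7], let $x$ be the indicator vector of $\mathcal V_k$. Since $Ax=x$,
$$0>\mathbf E\|Wx\|^2-\|x\|^2=p\big(\|Bx\|^2-2d_k\big)\ge p(d_k^2-2d_k).$$
Thus $d_k<2$. In both cases, (18) completes the proof. ∎

In the setting of part 2, with $g$ fixed, tuning improves on these designs by a factor of order at least $\min\{n,p^{-1/2}\}$. Theorem IV.3 and (3) also show that the gain $\beta=n/2$ suggested by (1) is unstable whenever $p>16/n^2$.

*2) Identical subgraphs:* Here the two lemmas match asymptotically. Let
$$\kappa=\max_{w\ge0,\ w\ne0}\frac{\lambda_2(\widehat B)}{\lambda_D(\widehat B)}.$$
This is the best eigenvalue ratio of the connecting graph, a quantity familiar from synchronization [13]. It equals 1 for a complete graph.

**Theorem IV.6.** Fix $g>0$. Suppose that all subgraphs are copies of one $n$-node graph with $\lambda_2(L_k)\ge g$, with the same connecting node in each copy. Write $Q=Q_k$. As $p\to0$ and $pn^2\to\infty$,
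$$\gamma^*=(2+o(1))\,\frac\kappa n\sqrt{\frac pQ},$$
uniformly over the subgraph, $D$, and the connecting graph.

*Proof:* Write $a=a_k$ and $h=h_k$. We have $0\le a(t)-1/n\le(1-g)^t$ and $Q\ge(1-1/n)^2\ge1/4$. Since $1-(1-p)^t\le pt$,
$$\mathbf E(a(\tau)-1/n)^2=p\big(Q-O_g(p)\big).$$
As $1/n=o(\sqrt p)$, it follows that $h=(1+o(1))\sqrt{pQ}$. It remains to prove that $\gamma^*=(2+o(1))p\kappa/(nh)$.

For the upper bound, take any gains with $\gamma\ge0$. Let $\hat y$ be a unit eigenvector of $\widehat B$ for $b=\lambda_D(\widehat B)$, and set $y=\sum_k\hat y_ke_k$. The entries of $A^ty$ at the connecting nodes form the vector $a(t)\hat y$, so Lemma IV.1 applies.

In the sum for $\tilde h^2$ in (11), the terms with $\theta_i=\theta_j=1$ contribute $1/n^2$. All other terms have $\sigma_{ij}\le p/g$. Hence
$$\tilde h^2\le n^{-2}+(p/g)h^2=o(h^2).$$
The lemma gives $b\le(1+o(1))/h$, and so
$$\gamma\le\frac{2p\lambda_2(\widehat B)}n\le\frac{2p\kappa b}n\le(2+o(1))\frac{p\kappa}{nh}.$$

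For the lower bound, fix $\eta\in(0,1)$. Take gains attaining $\kappa$, scaled so that $\lambda_D(\widehat B)=\eta/h$. Apply Lemma IV.2 with $c_k=\eta/h$ and $\nu=g$. Then $\Pi$ projects onto $\ker L_{sub}$, so $m=\eta/(nh)=o(1)$. Using $(x+y)^2\le x^2/(1-\eta)+y^2/\eta$ in (12), we obtain
$$\Phi(X)\ge\big(1-2\eta\sqrt p-\eta(1+p/g)\big)F_0+\Big(2-\frac m{1-\eta}\Big)F_1.$$
For $p$ small enough and $pn^2$ large enough, this is at least $\frac{1-\eta}2F_0+2\eta F_1$. By (10) and (4),
$$\frac1\gamma\le\frac{2T}{1-\eta}+\frac{nh}{2\eta^2p\kappa}.$$
The first term is negligible, because $T\le2n/g$ while $nh/(p\kappa)\ge n/\sqrt p$. Letting $\eta\to1$ completes the proof. All error terms depend only on $g$, $\eta$, $p$, and $pn^2$. ∎

At a fixed gain, the leading term of the gap is independent of the subgraph topology [1]. After tuning, the topology enters the leading term through $Q$.

## V. Analysis of the Choice of Connecting Nodes

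A node has maximum information centrality [14] in subgraph $k$ exactly when it minimizes $L_k^\dagger(s,s)$. This quantity is the sum of the excess return probabilities $a_k(t)-1/N_k$. Theorem IV.6 instead involves the sum of their squares. We now determine how much the heuristic can lose.

Write $\gamma^*(\mathbf s)$ for the optimal gap with connecting nodes $\mathbf s=(s_1,\dots,s_D)$. The gains are thus optimized separately for each choice of nodes.

**Theorem V.1.** Suppose that all subgraphs have $n$ nodes, and let $K=\min\{n,p^{-1/2}\}$. Let $\mathbf s^\circ$ consist of nodes of maximum information centrality.

1. For every such NoN and every choice $\mathbf s$,
$$\frac{\gamma^*(\mathbf s)}{\gamma^*(\mathbf s^\circ)}\le176\min\{K,D\sqrt K\}.$$
2. For every $p\in(0,1)$, $D\ge2$, and odd $n\ge5$, there is a weighted NoN satisfying Assumption II.1 in which $\mathbf s^\circ$ is unique and, for some $\mathbf s$,
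$$\frac{\gamma^*(\mathbf s)}{\gamma^*(\mathbf s^\circ)}\ge\frac1{2520}\min\{K,D\sqrt K\}.$$

*Proof:* Quantities marked with $\circ$ refer to $\mathbf s^\circ$, and unmarked ones refer to $\mathbf s$.

*Part 1.* Let $Z=1/\gamma^*(\mathbf s)$ and $z=pZ/n$. Corollary IV.5 gives $z\ge1/(8K)$. From (5) and (17),
$$T_k\le2T\le4Z,\qquad\frac1{p\Lambda}\le4Z.$$
Since $s_k^\circ$ minimizes the diagonal of $L_k^\dagger$, (6) gives $T_k^\circ\le2T_k$. Hence $T^\circ\le8Z$.

By (3) and (6), $Q_k^\circ\le L_k^\dagger(s_k,s_k)\le4Z/n$. Also, $1/n\le K^{-1/2}\le\sqrt{8z}$. Using (3) again,
$$H:=\max_kh_k^\circ\le\min\{1,\ 1/n+2\sqrt z\}\le\min\{1,5\sqrt z\}.\tag{19}$$

We bound $\Lambda^\circ$ in two ways. First, gains that are feasible in (16) for $\mathbf s$ have $d_k\le K$. Dividing them by $KH$ makes them feasible for $\mathbf s^\circ$. Thus
$$\frac1{p\Lambda^\circ}\le\frac{KH}{p\Lambda}\le4KHZ.$$

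Second, use the Metropolis gains $w_{kl}=1/(H\max\{\deg k,\deg l\})$, with degrees taken in the connecting graph. They are feasible for $\mathbf s^\circ$, and we bound their gap by the standard argument of [15]. The degrees along a shortest path sum to at most $3D$, because each vertex is adjacent to at most three vertices of the path. The reciprocal gains along the path therefore sum to at most $6DH$. By Cauchy–Schwarz, $(y_k-y_l)^2\le6DH\,y^T\widehat By$ for all $y$, $k$, and $l$. For $y\perp\mathbf 1$,
$$\|y\|^2=\frac1D\sum_{k<l}(y_k-y_l)^2\le3D^2H\,y^T\widehat By.$$
It follows that $1/(p\Lambda^\circ)\le3D^2Hn/p=3D^2HZ/z$.

Substituting both bounds into (17) gives
$$\frac{\gamma^*(\mathbf s)}{\gamma^*(\mathbf s^\circ)}\le32+8\min\{4KH,\ 3D^2H/z\}.$$
By (19), the minimum is at most $4K$. It is also at most the geometric mean of its arguments, which is $DH\sqrt{12K/z}\le18D\sqrt K$. Since $K\ge1$, part 1 follows.

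*Part 2.* Write $n=2q+1$, and set
$$\xi=\max\{1,K/D^2\},\qquad\omega=p\xi/n.$$
Then $n\omega\le pK<1$. Each subgraph consists of two $q$-cliques with edge weights $(1-\omega)/q$, together with a center joined to all $2q$ clique nodes by edges of weight $\omega$. The connecting graph is a path.

The vectors that are constant on each clique form a three-dimensional invariant subspace of $L_k$, with eigenvalues $0$, $\omega$, and $n\omega$. The eigenvector for $\omega$ equals $+1$ on one clique, $-1$ on the other, and $0$ at the center. The eigenvector for $n\omega$ equals $2q$ at the center and $-1$ elsewhere. All remaining eigenvalues equal 1, so Assumption II.1 holds.

The diagonal entry of $L_k^\dagger$ is $(1-1/n)/(n\omega)$ at the center and at least $1/((n-1)\omega)$ at every other node. The center is therefore the unique node of maximum information centrality. Its return probability is $1/n+(1-1/n)(1-p\xi)^t\ge(1-p\xi)^t$, so
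$$(h_k^\circ)^2\ge\frac p{1-(1-p)(1-p\xi)^2}\ge\frac1{3\xi}.$$

Let $\mathbf s$ consist of clique nodes. The basis vector of a clique node has squared projection $1/q$ on the three-dimensional subspace, and $A$ vanishes on its complement within the subgraph. Hence $a_k(t)\le1/q\le3/n$ for $t\ge1$, which gives
$$h_k\le\sqrt{p+9/n^2}\le4/K.$$
Likewise, $L_k^\dagger(s_k,s_k)\le1/(q\omega)+1$. By (5) and (6), $T\le4/\omega+n\le5n/(p\xi)$.

The path with unit gains has $\lambda_2=4\sin^2(\pi/(2D))\in[4/D^2,10/D^2]$. For $\mathbf s$, the uniform gains $K/8$ are feasible in (16). For $\mathbf s^\circ$, every feasible gain is at most $\sqrt{3\xi}$. Therefore
$$\Lambda\ge\frac K{2nD^2},\qquad\Lambda^\circ\le\frac{10\sqrt{3\xi}}{nD^2}.$$
Using (17) and $1/\xi\le D^2/K$, we obtain
$$\frac1{\gamma^*(\mathbf s)}\le\frac{20n}{p\xi}+\frac{16nD^2}{pK}\le\frac{36nD^2}{pK},\qquad\gamma^*(\mathbf s^\circ)\le\frac{70p\sqrt\xi}{nD^2}.$$
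The ratio of the gaps is at least $K/(2520\sqrt\xi)$, which is the stated bound. ∎

For two subgraphs and $p=n^{-2}$, the worst-case loss is of order $\sqrt n$. When $D\ge\sqrt K$, it is of order $K$, the same as the improvement from tuning in Corollary IV.5. This does not conflict with the second-order theorem of [1], which concerns the expected system at fixed gains. It shows that the heuristic has no constant-factor guarantee for the mean square gap once the gains are tuned.

## VI. Conclusion

We have determined, within a universal factor, the best mean square gap that constant nonnegative gains can give in an NoN with positive semidefinite subgraph updates and jointly activated links. The return norms of the connecting nodes set the largest stable gains. For subgraphs of size $n$, they limit the gap to order $\min\{p,\sqrt p/n\}$, and this order is attainable. They also yield tight bounds on the loss from choosing connecting nodes by information centrality. A matching characterization for independently activated links on connecting graphs of large degree remains open.

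## References

[1] Y. Yi, A. Das, S. Patterson, B. Bamieh, and Z. Zhang, "Diffusion and consensus in a weakly coupled network of networks," arXiv:2002.06109, 2020.

[2] S. Patterson, B. Bamieh, and A. El Abbadi, "Convergence rates of distributed average consensus with stochastic link failures," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[3] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[4] S. Patterson and B. Bamieh, "Convergence rates of consensus algorithms in stochastic networks," in *Proc. IEEE Conf. Decision and Control*, 2010.

[5] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[6] S. Kar and J. M. F. Moura, "Sensor networks with random links: Topology design for distributed consensus," arXiv:0704.0954, 2007.

[7] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Weight optimization for consensus algorithms with correlated switching topology," arXiv:0906.3736, 2009.

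[8] H. Narayanan, "Distributed averaging in the presence of a sparse cut," arXiv:0803.3642, 2008.

[9] L. Grimaldi, A. Gabrielli, and P. Villegas, "The Fiedler dimension of networks of networks: from fractal to small-world architectures," arXiv:2610.11909, 2026.

[10] M. Pirani, E. Moradi Shahrivar, B. Fidan, and S. Sundaram, "Robustness of leader-follower networked dynamical systems," arXiv:1604.08651, 2016.

[11] D. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS, 1992.

[12] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, no. 4, 2004.

[13] M. Barahona and L. M. Pecora, "Synchronization in small-world systems," *Phys. Rev. Lett.*, vol. 89, 054101, 2002.

[14] K. Stephenson and M. Zelen, "Rethinking centrality: Methods and examples," *Social Networks*, vol. 11, 1989.

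[15] Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoret. Comput. Sci.*, vol. 411, 2010.

[16] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: Emergence of Lévy flights," *IEEE Trans. Autom. Control*, vol. 57, no. 10, 2012.

## Appendix

### A. Other Activation Laws

Let each connecting edge $e$ have its own Bernoulli variable $\delta_e(\ell)$ with mean $p$. The vectors $(\delta_e(\ell))_e$ are i.i.d. in time and have an arbitrary joint law. For equally sized subgraphs, the appendix of [1] finds that independent activation is no slower than joint activation, to first order in $p$. The comparison holds in general.

**Proposition A.1.** For any $p$ and any gains, joint activation has the smallest gap among these laws. If the edges are activated independently, all subgraphs have $n$ nodes, and some connecting node has degree at most $\Delta$ in the connecting graph, then all gains satisfy
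$$\gamma\le\frac{2\Delta}n\sqrt{\frac p{1-p}}.$$

*Proof:* Lemma III.1 holds with the same proof. Let $b_e=e_k-e_l$ for $e=\{k,l\}$, and let $\bar A=A-pB$. For symmetric $X$,
$$\mathbf E\operatorname{tr}(XWXW)=\operatorname{tr}(X\bar AX\bar A)+\sum_{e,f}\operatorname{Cov}(\delta_e,\delta_f)\,w_ew_f\,(b_e^TXb_f)^2.$$
Every covariance is at most $p(1-p)$, with equality under joint activation. This proves the first claim.

Under independence, suppose that $\gamma\ge0$ and take $X=b_eb_e^T/2$. Then $\|X\|_F=1$ and all terms on the right are nonnegative, so $4p(1-p)w_e^2\le1$. The second claim follows from (18), which uses only Lemmas III.1 and III.2. ∎

The gains of Theorem IV.4 therefore satisfy $1/\gamma\le4T+8/(p\Lambda)$ under every such law. The square-root limit persists for independent activation on connecting graphs of bounded degree.

### B. Higher Moments

Large gains produce heavy tails, as is also seen in other averaging systems with multiplicative noise [16]. If $d_k>1$, then $A-B$ has a unit eigenvector orthogonal to $\mathbf 1$ with eigenvalue at most $1-d_k$. Start (2) at this vector and consider the event that the first $\ell$ steps are all active. For every $r>0$,
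$$\mathbf E\|Px(\ell)\|^r\ge\big(p(d_k-1)^r\big)^\ell.$$
A bounded $r$th moment from every initial state thus requires $d_k\le1+p^{-1/r}$. For subgraphs of size $n$, (18) then gives $\gamma\le8p^{1-1/r}/n$. If all moments must stay bounded, then $\gamma\le8p/n$, so the order obtained in [1] cannot be improved under that stronger requirement.
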